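\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Targeting of Cash Transfers and Microinsurance\\ under a Limited Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government that cannot afford to keep every household out of poverty must decide whom to help. We solve this problem in the capital model of \citet{KP}, for an arbitrary distribution of proportional losses and a population of households that differ only in their observed capital. The government minimises the expected discounted poverty gap subject to a bound on expected discounted cash transfers. It may also assign wealth-dependent microinsurance contracts, which households pay for out of surplus income. We assume that the growth rate of capital exceeds the discount rate plus the expected loss rate, and that insurance, if available, costs more capital than it is expected to return. Although the problem is not convex, a single unimodal priority index determines an optimal programme for every budget and every wealth distribution. The households whose index exceeds a cut-off occupy one band of capital levels and are raised to its top, with a lottery to settle ties. The top lies above the poverty line, and among the poor the poorest come last. For a positive budget too small to eradicate poverty, no programme that only fills poverty gaps is optimal. The optimal contract is an excess-of-loss cover that may exclude catastrophic losses, and households near the poverty line remain uninsured. Finally, in the model without insurance, the poverty gap is, up to a factor, the only bounded monotone additive poverty measure for which a single band is always optimal.
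\end{abstract}

\section{Introduction}

The first Sustainable Development Goal asks governments to end poverty, and cash transfer (CT) programmes are among their main tools. Where poverty is widespread, the budget seldom covers everyone in need. A programme then has to choose between the destitute, those just below the poverty line, and those just above it whom the next flood or illness may push below.

In a static setting this choice is well understood. \citet{BF} show how the best allocation depends on the poverty measure. For the poverty gap of \citet{FGT}, all transfers below the line are equally useful and transfers above it are wasted. \citet{Sahoo} study gap minimisation with imperfect information and leave dynamic transfer policies for future work. Poverty traps change the question. Using numerical dynamic programming, \citet{BCI} and \citet{Ikegami} find that protecting households near a critical asset level can reduce later poverty more than helping the neediest. The latter authors call this the \textit{social protection paradox}. These studies compare particular policies and do not characterise the best one.

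We work with the piecewise-deterministic model of \citet{KP}, in which capital grows only above the poverty line and suffers proportional losses; see \citet{Henshaw} for its trapping probability. Our starting point is \citet{ACFM}, who minimise the cost of keeping one household permanently out of poverty. They derive the Hamilton--Jacobi--Bellman (HJB) equation, verify the optimality of a threshold strategy in examples, and evaluate three families of fixed microinsurance contracts. They name targeting and affordability as the main concerns of a CT programme, and they propose wealth-dependent contracts as an open direction. In their problem, however, every household is always rescued, so the government never has to choose between households.

In this article rescue is optional and the budget is limited. Let $r$ be the growth rate of capital, $\delta$ the discount rate, $\lambda$ the loss intensity and $\mu$ the mean proportion of capital that survives a loss. Suppose that
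\begin{equation}\label{growth}
r>k:=\delta+\lambda(1-\mu),
\end{equation}
and that insurance is either unavailable or costs $\theta>1$ units of capital per unit of expected indemnity. Households have common parameters, capital is observed, and the budget bounds expected discounted transfers. For every loss distribution we prove the following.
\begin{enumerate}
\item \textit{Targeting} (Theorem \ref{main}). There is a unimodal priority index of capital, independent of the budget and of the population. For every budget, the expected discounted poverty gap is minimised by raising the households whose index exceeds a cut-off to a common level above the poverty line, with a lottery for ties. Among the poor, the index is strictly increasing in capital.
\item \textit{The paradox} (Theorem \ref{main}). If the budget is positive but too small to eradicate poverty, no programme that only fills poverty gaps is optimal. Without insurance, \eqref{growth} is exactly the condition for this: when it fails, all such programmes are optimal for what they spend (Proposition \ref{slow}).
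\item \textit{Microinsurance} (Proposition \ref{contract} and Theorem \ref{band}). Among all history-dependent contracts paid for out of surplus income, it is optimal to leave households uninsured up to a level strictly above the transfer band. Beyond that level they hold an excess-of-loss cover, which may exclude catastrophic losses.
\end{enumerate}
Theorem \ref{only} shows that the choice of poverty measure is essential. For every bounded monotone additive measure that is not a multiple of the gap, a single band fails to be optimal in some uninsured model.

Optional rescue destroys convexity, and non-convex control problems with jumps can have several action regions. In the dividend problem, \citet{AM} give such an example, and the simple barrier structure is obtained under conditions on the jumps \citep{Loeffen}. Capital injections that are withheld after large deficits appear in \citet{GK}. The closest policy we know of, which restores a positive buffer unless the deficit is too large, is shown to be optimal in \citet{Three} for a L\'evy dividend problem with a log-convex jump tail. For a lending group with a limited emergency fund, \citet{JQY} prove the existence of a stationary optimal policy. Our argument needs no condition on the jumps. It rests on the fact that, once the marginal value of capital starts to fall, the equation it satisfies prevents it from rising again.

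We borrow the first-jump operator from the theory of \citet{Davis} and the Lagrangian definition of an index from \citet{Whittle}. The optimality of deductibles goes back to \citet{Arrow}, and truncated covers appear in the one-period problem of \citet{GZ}. \citet{Janzen} observe numerically, in a different model, that households near a poverty threshold do not insure.

Section \ref{S2} formulates the problem and Section \ref{S3} derives its HJB equation. Section \ref{S4} determines the shape of the value function. Section \ref{S5} constructs the optimal transfers and contracts for one household, and Section \ref{S6} solves the budget problem. Section \ref{S7} treats other poverty measures and Section \ref{S8} concludes. Four technical proofs are given in the Appendix.

\section{The Stochastic Control Problem}\label{S2}

\subsection{Description of the Model}

A household with capital $x>0$ earns income $bx$. It consumes all its income up to the critical level $bx^*$ and a share $a\in(0,1)$ of the surplus, and its savings become capital at rate $c>0$. With $r=(1-a)bc$, capital therefore grows at rate
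\[
\beta(x)=r(x-x^*)^+,
\]
where $x^*>0$ is the poverty line. Losses occur at the times $\tau_i$ of a Poisson process of intensity $\lambda>0$ and leave proportions $Z_i\in(0,1)$ of the capital. The $Z_i$ are i.i.d. copies of a variable $Z$ with mean $\mu$, independent of the loss times. The law of $Z$ is otherwise arbitrary. We fix $\delta>0$ and write $q=\lambda+\delta$, so that $k=q-\lambda\mu$.

A \textit{contract} is a Borel function $W(z,u)\in[z,1]$, the proportion of capital left after the indemnity is paid. The second argument is evaluated at independent uniform variables $U_i$. It allows randomised indemnities, which our optimal contracts will not use. We also write $W$ for $W(Z,U)$. A retained loss function $R$ in \citet{ACFM} corresponds to $W=1-R(1-Z)$. As in that article, the premium $(1+\gamma)\lambda x\,\E[W-Z]$, with loading $\gamma$, is deducted from income. The growth rate becomes
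\[
\beta_W(x)=\beta(x)-\theta\lambda x\,\E[W-Z],\qquad \theta=(1-a)c(1+\gamma).
\]
The contract is \textit{affordable} at $x$ if the premium does not exceed the surplus income, that is, if $\beta_W(x)\ge0$. Since $\beta_W(x)/x$ is non-decreasing, it is then affordable at all higher levels. At $x\le x^*$ only $W=Z$ is affordable.

\textbf{We assume throughout that $\theta\in(1,\infty]$.} The value $\theta=\infty$ denotes the model without insurance, in which $W=Z$ is the only contract and $\beta_Z=\beta$. Full cover, $W=1$, is affordable exactly when $x\ge\bar x$, where
\[
\bar x=\frac{rx^*}{r-\theta\lambda(1-\mu)}\quad\text{if }r>\theta\lambda(1-\mu),\qquad \bar x=\infty\quad\text{otherwise}.
\]

An \textit{admissible strategy} $\pi=(S_t,W_t)$ consists of cumulative transfers $S$, which are adapted, non-decreasing and right-continuous with $S_{0-}=0$, and predictable contracts $W_t$ that are affordable at $X_{t-}$. Here
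\[
X_t=x+\int_0^t\beta_{W_s}(X_s)\,ds+S_t-\sum_{\tau_i\le t}\bigl(1-W_{\tau_i}(Z_i,U_i)\bigr)X_{\tau_i-}.
\]
The filtration may be any one relative to which $(\tau_i,Z_i,U_i)$ is a Poisson point process. In particular, it may contain lotteries and the histories of other households, whose losses need not be independent of these.

\subsection{Budgets and the Poverty Gap}

The cost of a strategy and the poverty that it leaves are
\[
B^\pi(x)=\E_x\int_{[0,\infty)}e^{-\delta t}dS_t,\qquad P^\pi(x)=\E_x\int_0^\infty e^{-\delta t}(x^*-X_t)^+dt.
\]
A population is a probability measure $\nu$ on $(0,\infty)$. A \textit{programme} is an admissible strategy for a household drawn at random at time zero, whose initial capital has law $\nu$. This includes finite populations. We write $B^\pi$ and $P^\pi$ for the corresponding averages. Given a budget $B$ per household, the government's problem is
\begin{equation}\label{problem}
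P^*(B)=\inf\{P^\pi:B^\pi\le B\}.
\end{equation}
We attach a price $w>0$ to poverty and first minimise $J_w^\pi(x)=B^\pi(x)+wP^\pi(x)$. For $w=b$, this is the cost of freely combining the lump-sum and perpetual regular transfers that \citet[Section 2.2]{ACFM} compare.

\begin{definition}
Let $\I\subset(0,\infty)$ be an interval with end points $\ell\le y<\infty$. The \emph{band strategy} with band $\I$ raises the capital to $y$ whenever it lies in $\I$ or equals $\ell>x^*$, and makes no other transfers. The empty band is allowed. A programme is \emph{needs-based} if it only fills poverty gaps, that is, if $dS$ is carried by $\{t:X_t\le x^*\}$.
\end{definition}

Threshold strategies are the band strategies with $\ell=0$.

\section{Analysis of $V$: The Hamilton--Jacobi--Bellman Equation}\label{S3}

Fix $w\in(0,k]$, and put $\rho=w/k$ and $h(x)=w(x^*-x)^+$. Let $\mathcal C$ be the set of non-negative, non-increasing, $1$-Lipschitz functions on $(0,\infty)$ that vanish at infinity. It is complete for the supremum norm. For $v\in\mathcal C$ define
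\[
\T v(x)=\inf\int_{[0,\infty)}e^{-qt}\Bigl(ds_t+\bigl(h(x_t)+\lambda\E[v(x_tW_t)]\bigr)dt\Bigr).
\]
The infimum is over deterministic transfers $s_t$ and affordable contracts $W_t$, with $x_{0-}=x$ and $dx_t=\beta_{W_t}(x_t)dt+ds_t$.

A control that is admissible from $x$ is admissible from any higher level and gives a higher path, so $\T v$ is non-increasing. Immediate transfers show that it is $1$-Lipschitz, and doing nothing shows that $q\T v(x)\le h(x)+\lambda\E[v(xZ)]$. Hence $\T$ maps $\mathcal C$ into itself, and it is a contraction with modulus $\lambda/q$. Let $V=V_w$ be its fixed point. It satisfies
\begin{equation}\label{lipw}
V_w\le wx^*/\delta,\qquad \|V_w-V_{w'}\|\le|w-w'|\,x^*/\delta.
\end{equation}
Under \eqref{growth}, Theorem \ref{band} will identify $V_w$ with $\inf_\pi J^\pi_w$.

Let $p=-V'\in[0,1]$ be the marginal value of capital. We fix a Borel version, and take the right-continuous one on intervals where $p$ has a monotone or continuous version. Define
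\[
F_W(x)=h(x)+\lambda\E[V(xW)]-qV(x),\qquad F=F_Z,\qquad \Lambda(x)=\lambda\E[Zp(xZ)].
\]
The function $F$ is Lipschitz and, by Fubini's theorem,
\begin{equation}\label{Fprime}
F'=qp-\Lambda-w\mathbf 1_{(0,x^*)}\quad\text{a.e.}
\end{equation}
The three lemmas of this section are proved in the Appendix.

\begin{lemma}\label{hjb}
(a) If $W$ is affordable at $x$, then $F_W(x)\ge0$.

(b) At every $x\ne x^*$ at which $V$ is differentiable,
\[
\min\Bigl\{1-p(x),\ \inf_{W:\,\beta_W(x)\ge0}\bigl(F_W(x)-p(x)\beta_W(x)\bigr)\Bigr\}=0.
\]
\end{lemma}

\begin{lemma}\label{verif}
For an admissible $\pi$, let $dA_t=dS_t+d^\circ V(X_t)+F_{W_t}(X_t)dt$, where $d^\circ$ omits the jumps caused by losses net of indemnities. Then $dA\ge0$ and
\[
J_w^\pi(x)=V(x)+\E_x\int_{[0,\infty)}e^{-\delta t}dA_t .
\]
A lump sum from $x_1$ to $x_2$ contributes $\int_{x_1}^{x_2}(1-p)$ to $A$. Moreover, $dA\ge\eps\,dS$ while $X$ stays in an open interval on which $p\le1-\eps$, and $dA\ge F(X)dt$ while $X\le x^*$.
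\end{lemma}

Above the poverty line we remove the affordability constraint with a multiplier. For $x>x^*$ and $s\ge0$, taking the infimum over all contracts, let
\begin{equation}\label{H}
\begin{aligned}
H(x,s)&=\inf_W\bigl(F_W(x)-s\beta_W(x)\bigr)\\
&=-s\beta(x)-qV(x)+\lambda\E\Bigl[\min_{xZ\le m\le x}\bigl(V(m)+\theta s(m-xZ)\bigr)\Bigr].
\end{aligned}
\end{equation}
If $\theta=\infty$, the minimum is read as $V(xZ)$. The function $H$ is continuous, and concave in $s$. We call $x>x^*$ \textit{regular} if $H(x,s)>0$ for some $s$, and we set
\[
\xi(x)=\max\{s\ge0:H(x,s)\ge0\},\qquad \xi_0(x)=F(x)/\beta(x).
\]
The function $\xi_0$ is non-negative and locally Lipschitz, and \eqref{Fprime} gives
\begin{equation}\label{ode}
\beta\xi_0'=qp-r\xi_0-\Lambda\quad\text{a.e. on }(x^*,\infty).
\end{equation}

\begin{lemma}\label{dual}
The function $\xi$ is well defined and upper semicontinuous, and $H(x,\xi(x))=0$.
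\begin{itemize}
\item[(a)] We have $\xi\le\xi_0$, and $p\le\xi$ a.e. If $V(x)>0$, then $\xi$ is bounded away from zero near $x$.
\item[(b)] The regular points form an open set, on which $\xi$ is continuous and positive and $p=\min(1,\xi)$. At a regular point, any $W$ attaining $H(x,\xi(x))$ satisfies $\beta_W(x)\ge\max_sH(x,s)/\xi(x)>0$.
\item[(c)] If $\xi_0(x)>0$ and $\theta\xi_0(x)>\operatorname{ess\,sup}_{(0,x)}p$, then $x$ is regular and $\xi(x)=\xi_0(x)$.
\item[(d)] For $x^*<x<x'$ and $s>0$, we have $H(x',s)-H(x,s)\le\int_x^{x'}D(u,s)\,du$, where
\[
D(u,s)=qp(u)-rs-\lambda\E[Z\min(p(uZ),\theta s)].
\]
\end{itemize}
\end{lemma}

\section{The Shape of the Value Function}\label{S4}

We follow $p$ from left to right: below the poverty line, across it, and above it.

\begin{lemma}\label{below}
The function $F$ is non-decreasing on $(0,x^*]$. There is $\ell_0\in[0,x^*]$ such that $F=0$ and $p=\rho$ on $(0,\ell_0)$, while $F>0$ and $p=1$ on $(\ell_0,x^*)$.
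\end{lemma}

\begin{proof}
On $(0,x^*)$, Lemma \ref{hjb} gives $F\ge0$, and $p=1$ a.e. on $\{F>0\}$. On that set $F'\ge q-\lambda\mu-w\ge0$, while $F'=0$ a.e. on $\{F=0\}$. So $F$ is non-decreasing and vanishes on an initial interval $(0,\ell_0)$. There, \eqref{Fprime} reads $q(p(x)-\rho)=\lambda\E[Z(p(xZ)-\rho)]$. Since $\lambda\mu<q$, taking essential suprema of absolute values gives $p=\rho$.
\end{proof}

For the rest of this section we assume \eqref{growth}, which is equivalent to $\lambda\mu>(q-r)^+$. We write $\varphi(s)=q\min(1,s)-rs$.

\begin{lemma}\label{line}
All points in a right neighbourhood of $x^*$ are regular, with $\xi=\xi_0$. The limit $p(x^*+)$ exists and is at least $p(x^*-)$. If $F(x^*)>0$, then $\xi>1$ just above $x^*$ and $p=1$ near $x^*$. If $F(x^*)=0$, then $\lambda\mu\rho\le(q-r)^+$, and in particular $\rho<1$.
\end{lemma}

\begin{proof}
If $F(x^*)>0$, then $\xi_0\to\infty$ as $x\downarrow x^*$, and Lemma \ref{dual}(b),(c) apply. Suppose that $F(x^*)=0$. Then $p=\rho$ on $(0,x^*)$, so $\Lambda(x)\to\lambda\mu\rho$ as $x\downarrow x^*$. Also $\xi_0$ is bounded, because $F$ is Lipschitz.

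We first show that $\xi_0\ge\rho$ near $x^*$. Since $p\le\xi_0$, equation \eqref{ode} gives $\eps,\eta>0$ such that
\[
\beta\xi_0'\le(q-r)^+\rho-\Lambda\le-\eps\quad\text{a.e. on }\{\xi_0<\rho\}\cap(x^*,x^*+\eta).
\]
If $\xi_0(x)<\rho$ in this interval, then $\xi_0$ stays below $\rho$, and $0\le\xi_0(x^*+\eta)<\rho-\eps\int_x^{x^*+\eta}du/\beta(u)$. This is impossible for $x$ near $x^*$, since the integral diverges.

Next we show that insurance has a negligible effect there. Suppose $\theta<\infty$, and fix $s_0\in(\rho/\theta,\rho)$. For $s\ge s_0$, the gain from choosing $m$ instead of $xz$ in \eqref{H} is
\[
\int_{xz}^m(p-\theta s)\le\bigl[x-x^*-(\theta s_0-\rho)(x^*-xz)^+\bigr]^+.
\]
By dominated convergence, the expectation of the right side is $o(x-x^*)$. Hence $H(x,s)=\beta(x)(\xi_0(x)-s+o(1))$, uniformly in $s\ge s_0$. So the points near $x^*$ are regular and $\xi=\xi_0+o(1)$. Both conclusions are immediate if $\theta=\infty$. Equation \eqref{ode} becomes
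\[
\beta\xi_0'=\varphi(\xi_0)-\lambda\mu\rho+o(1).
\]
The equation $\varphi(s)=\lambda\mu\rho$ has at most two roots. Close to $x^*$, the function $\xi_0$ can cross any other level in one direction only. It therefore has a limit $L\ge\rho$. Since $1/\beta$ is not integrable at $x^*$, we must have $\lambda\mu\rho=\varphi(L)\le(q-r)^+$. Finally, $p(x^*+)=\min(1,L)\ge\rho$, and Lemma \ref{dual}(c) applies near $x^*$ because $\theta>1$.
\end{proof}

The next theorem is the main step of the article. It says that $V$ is concave and then convex, whatever the loss distribution.

\begin{theorem}\label{shape}
Assume $r>k$, $\theta\in(1,\infty]$ and $w\in(0,k]$. There is $x_0\in[x^*,\bar x)$ such that $p$ is non-decreasing and at least $\rho$ on $(0,x_0]$, and decreases strictly and continuously to $0$ on $[x_0,\bar x)$. Every point of $(x^*,\bar x)$ is regular, and $V=0$ on $[\bar x,\infty)$.
\end{theorem}

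\begin{proof}
Let $x_0=\sup\{x:V\text{ is concave on }(0,x)\}$. By Lemma \ref{below}, $x_0\ge x^*$ and $p\ge\rho$ on $(0,x_0)$, so $x_0$ is finite. Since $p\le\xi_0$ and $\xi_0$ is continuous, Lemma \ref{dual}(c) applies on $(x^*,x_0]$ and, if $x_0>x^*$, slightly beyond $x_0$. If $x_0=x^*$ we use Lemma \ref{line}. In both cases there is $\eta>0$ such that
\begin{equation}\label{local}
\text{all points of }(x^*,x_0+\eta)\text{ are regular, and }p=\min(1,\xi_0)\text{ there}.
\end{equation}
Put $p_0=p(x_0+)$, so that $p_0\ge p(x_0-)$. Consider the property
\begin{equation}\label{P}
p\text{ is non-increasing on a right neighbourhood of }x_0.
\end{equation}
Steps 1--3 derive the theorem from \eqref{P}, and Steps 4--5 prove \eqref{P}.

\textit{Step 1: a comparison with the peak.} By \eqref{P} and the maximality of $x_0$, we have $p<p_0\le1$ just above $x_0$. There $p=\xi_0$, and \eqref{ode} gives $0\ge\beta p'=(q-r)p-\Lambda$. Letting $x\downarrow x_0$ yields
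\begin{equation}\label{peak}
\lambda\E[Zp(x_0Z)]\ge(q-r)p_0 .
\end{equation}
Let $(x_0,x_2)$ be the largest interval of this form that consists of regular points and on which $p$ is non-increasing. On it, $0<p=\xi<p_0$. We claim that, for every finite $x\in(x_0,x_2]$,
\begin{equation}\label{key}
\lambda\E[Z\min(p(xZ),\theta s)]>(q-r)s\qquad\text{whenever }0<s\le p(x-).
\end{equation}
Compare $\min(p(xz),\theta s)$ with $sp(x_0z)/p_0$, which is at most $s$. If $xz>x_0$, the former is at least $s$. If $xz\le x_0$, the former is strictly the larger of the two, because $p(xz)\ge p(x_0z)>0$, $s<p_0$ and $\theta>1$. So \eqref{key} follows from \eqref{peak} when $\mathbb P(xZ\le x_0)>0$. Otherwise its left side is at least $\lambda\mu s>(q-r)s$.

\textit{Step 2: the decrease continues.} Let $x_1\in(x_0,x_2]$ be finite, with $V(x_1)>0$. We show that $x_1$ is regular and that $p$ decreases strictly just above it. Put $s_1=p(x_1-)$. Then $0<s_1<1$ by Lemma \ref{dual}(a), and $H(x_1,s_1)=0$ by continuity.

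First, $\xi(x_1)=s_1$. Otherwise $s:=\xi(x_1)>p(u)$ for $u$ just below $x_1$, and $D(u,s)\le D(u,p(u))<0$ by \eqref{key}. Lemma \ref{dual}(d) would give $H(u,s)>H(x_1,s)=0$, contradicting $\xi(u)=p(u)<s$.

Next let $\bar s=\limsup_{x\downarrow x_1}\xi(x)$, which lies in $(0,s_1]$. We have $p\le\xi$ a.e., and $p(uZ)\to p(x_1Z)$ as $u\downarrow x_1$. By \eqref{key} at $(x_1,\bar s)$, there is $\eps>0$ such that
\begin{equation}\label{Dneg}
D(u,s)<0\quad\text{for a.e. }u\in(x_1,x_1+\eps)\text{ and all }s\text{ with }|s-\bar s|<\eps .
\end{equation}
Choose $x\in(x_1,x_1+\eps)$ with $|\xi(x)-\bar s|<\eps$. Then $H(x_1,\xi(x))>H(x,\xi(x))=0$, so $x_1$ is regular. Hence $\xi$ is continuous near $x_1$, $\bar s=s_1$, and $p=\xi$ there. For $x_1\le x<x'$ close to $x_1$, \eqref{Dneg} gives $H(x,\xi(x'))>0$, that is, $\xi(x)>\xi(x')$.

It follows that $p$ is strictly decreasing on $(x_0,x_2)$, and that $V(x_2)=0$ if $x_2<\infty$.

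\textit{Step 3: the end point.} If $\bar x<\infty$, Lemma \ref{hjb}(a) with $W=1$ gives $V(\bar x)=0$. Thus $x_2\le\bar x$. Suppose that $x_2<\infty$ and let $x>x_2$. By Lemma \ref{hjb}(b), there are affordable $W_n$ with $\E[V(xW_n)]\to0$, and hence $\liminf\E[xW_n]\ge x_2$. If $\theta=\infty$, this is impossible for $x$ near $x_2$. Otherwise it gives $\theta\lambda(x_2-\mu x)\le\beta(x)$, and letting $x\downarrow x_2$ gives $x_2\ge\bar x$. So $x_2=\bar x$.

If $\bar x=\infty$, then $p\to0$ because $p$ is integrable. If $\bar x<\infty$, then $s=p(\bar x-)$ satisfies
\[
0=H(\bar x,s)=\lambda\E\Bigl[\min_{\bar xZ\le m\le\bar x}\bigl(V(m)-\theta s(\bar x-m)\bigr)\Bigr].
\]
The right side is negative if $s>0$, since $\theta>1$. Hence $s=0$.

\textit{Step 4: property \eqref{P} when $Z\le1-\eps$.} For small $\eta$, the values of $\Lambda$ on $(x_0,x_0+\eta)$ involve $p$ only on $(0,x_0)$. So $\Lambda$ is non-decreasing there, and $\beta\xi_0'=\varphi(\xi_0)-\Lambda$ by \eqref{local}. Suppose that $\xi_0(u_2)<\min(\xi_0(u_1),\xi_0(u_3))$ for some $u_1<u_2<u_3$ in this interval. A Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. Hence almost every intermediate level $s$ is taken at points $u<u'$ at which the differential equation holds and $\xi_0'(u)<0<\xi_0'(u')$. This gives $\Lambda(u)>\varphi(s)>\Lambda(u')$, a contradiction. So $\xi_0$ is quasi-concave on the interval, and $p$ is monotone just above $x_0$. By the maximality of $x_0$, it is non-increasing there.

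\textit{Step 5: general losses.} Let $\T^\eps$ and $V^\eps$ correspond to the remaining proportion $(1-\eps)Z$. For small $\eps$, this model satisfies the assumptions of the theorem. A contract $W$ gives a contract $W-\eps Z\ge(1-\eps)W$ for the new model, with the same premium. A contract $W'$ for the new model gives a contract $\max(W',Z)$ for the original one, with no larger premium. Therefore
\[
0\le\T^\eps V-\T V\le\frac\lambda q\sup_x\bigl(V((1-\eps)x)-V(x)\bigr)\longrightarrow0,
\]
and $V^\eps\to V$ uniformly by the contraction property. By Steps 1--4, each $V^\eps$ is concave up to some point and convex after it. Along a subsequence these points converge in $[x^*,\infty]$, so $V$ has the same property. In particular, $V$ is convex on $(x_0,\infty)$, which proves \eqref{P}.
\end{proof}

\section{Band Strategies and Microinsurance}\label{S5}

We keep the assumptions of Theorem \ref{shape} and write $p_0=p(x_0)=\max p$.

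\subsection{Excess-of-Loss Microinsurance with an Exclusion}

For $\theta<\infty$ and $x^*<x<\bar x$, let $M(x,z)$ be the smallest minimiser of $V(m)+\theta p(x)m$ over $m\in[xz,x]$. Put $M(x,z)=xz$ if $x\le x^*$ or $\theta=\infty$, and $M(x,z)=x$ if $x\ge\bar x$. A household with capital $x$ will hold the contract $W^x=M(x,Z)/x$.

\begin{proposition}\label{contract}
Let $\theta<\infty$, and let $\hat x\in(x_0,\bar x)$ solve $\theta p(\hat x)=p_0$. For $x\le\hat x$ there is no insurance, that is, $M(x,z)=xz$. For $\hat x<x<\bar x$, let $m(x)\in(x_0,x)$ solve $p(m(x))=\theta p(x)$, and let
\[
e(x)=\sup\bigl\{u\in(0,m(x)):V(u)-V(m(x))\le\theta p(x)(m(x)-u)\bigr\},
\]
with $\sup\emptyset=0$. Then
\[
M(x,z)=\begin{cases}m(x)&\text{if }e(x)<xz<m(x),\\ xz&\text{otherwise}.\end{cases}
\]
The floor $m$ is increasing and the exclusion level $e$ is non-increasing. We have $e(x)=0$ if $\theta p(x)\le p(0+)$. The function $M(\cdot,z)$ is non-decreasing on $(0,\infty)$.
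\end{proposition}

\begin{proof}
The function to be minimised has derivative $\theta p(x)-p(m)$. By Theorem \ref{shape}, this is non-negative on $(0,x)$ if $x\le\hat x$. If $x>\hat x$, it is non-negative on an initial interval, possibly empty, then negative up to $m(x)$, and then positive. This gives the formula for $M$ and the condition for $e(x)=0$.

Let $\hat x<x<x'<\bar x$. Then $m(x)<m(x')$. For $e(x)<u<m(x)$, the average of $p$ over $(u,m(x))$ exceeds $\theta p(x)>\theta p(x')$. Also $p>\theta p(x')$ on $[m(x),m(x'))$. Hence $e(x')\le e(x)$. Finally, if $e(x)<xz<m(x)$, then $x'z>e(x')$ and so $M(x',z)\ge m(x')>M(x,z)$. In all other cases monotonicity follows from $xz\le M(x,z)\le x$.
\end{proof}

In the terminology of \citet{ACFM}, this is an excess-of-loss contract with retention limit $1-m(x)/x$, which pays nothing when the loss takes the capital to $e(x)$ or below.

\subsection{Optimality of a Single Band}

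By Theorem \ref{shape}, the set $\{p=1\}$ is an interval. If it has interior $(\ell_w,y_w)\ne\emptyset$, put $\I_w=[\ell_w,y_w)\cap(0,\infty)$; in this case $y_w=x_0$. Otherwise put $\I_w=\emptyset$. Let $\pi_w$ be the band strategy with band $\I_w$ and contracts $W_t=W^{X_{t-}}$.

\begin{theorem}\label{band}
Assume $r>k$, $\theta\in(1,\infty]$ and $w\in(0,k]$. Then $\pi_w$ is admissible, and
\[
J_w^{\pi_w}(x)=V_w(x)=\inf_\pi J_w^\pi(x)\qquad\text{for all }x>0.
\]
If $\I_w\neq\emptyset$, then $y_w>x^*$. For $w=k$ we have $\ell_k=0$, and the contracts have no exclusion. The strategy $\pi_k$ is a cheapest strategy with $P^\pi=0$, and it minimises $J_w$ for all $w\ge k$.
\end{theorem}

\begin{proof}
We prove that the contracts $W^x$ give an optimal strategy together with any band $\I$ such that
\begin{equation}\label{crit}
p=1\text{ a.e. on }\I,\qquad F=0\text{ on }(0,x^*]\setminus\I,\qquad \xi\le1\text{ on }(x^*,\bar x)\setminus\I .
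\end{equation}
The band $\I_w$ satisfies \eqref{crit}. Indeed, $p=1$ near any $x\le x^*$ with $F(x)>0$, by Lemmas \ref{below} and \ref{line}, and near any regular $x$ with $\xi(x)>1$. The last two conditions in \eqref{crit} extend to the right end point of $\I$, by continuity and Lemma \ref{line}.

Let $x\in(x^*,\bar x)$. If $\xi(x)\le1$, then $p(x)=\xi(x)$ and $W^x$ attains $H(x,\xi(x))=0$, so that
\begin{equation}\label{eq}
F_{W^x}(x)=p(x)\beta_{W^x}(x).
\end{equation}
If $\xi(x)>1$, then $W^x=Z$. By Lemma \ref{dual}(b), the Borel function $d(x)=\beta_{W^x}(x)\le\beta(x)$ is therefore locally bounded away from zero on $(x^*,\bar x)$. So the contracts are affordable, and the growth between losses is defined by inverting the travel time $\int dx/d(x)$. A path that reaches $\bar x$ rests there. There is at most one transfer from one loss to the next, and the strategy is admissible.

We check that $A=0$ in Lemma \ref{verif}. Transfers cross only levels where $p=1$. A household rests at or below $x^*$ only where $F=0$. Growth in $(x^*,\bar x)$ contributes nothing, by \eqref{eq}. On $[\bar x,\infty)$ both $V$ and $F_1$ vanish. This proves optimality.

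If $x_0=x^*$, then Lemma \ref{line} gives $F(x^*)=0$ and $\rho<1$. So $p<1$ on both sides of $x^*$, and $\I_w$ is empty. For $w=k$ we have $p=1$ on $(0,x^*)$, so $\ell_k=0$ and $P^{\pi_k}=0$, and $e=0$ by Proposition \ref{contract}. The last assertions follow from $J_w^\pi\ge J_k^\pi\ge V_k=B^{\pi_k}$ for $w\ge k$.
\end{proof}

Under our assumptions, the case $w=k$ solves the joint design problem proposed by \citet[Section 8]{ACFM}.

\section{Targeting under a Limited Budget}\label{S6}

We now let the price of poverty vary.

\begin{proposition}\label{nested}
Assume $r>k$. If $0<w<w'\le k$, then $\I_w\subset\I_{w'}$.
\end{proposition}

\begin{proof}
Fix $u\in(0,k]$, and run $\pi_u$ from two initial capitals with the same losses. The map that raises $\I_u$ to $y_u$ and fixes all other points is non-decreasing. So is the map $M(\cdot,z)$ that acts at a loss. Between losses, paths in $(x^*,\bar x)$ follow a common trajectory with a delay, paths at or below $x^*$ rest, and paths in $[\bar x,\infty)$ solve a linear equation. Hence the two processes stay ordered, and $P_u(x):=P^{\pi_u}(x)$ is non-increasing in $x$.

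By Theorem \ref{band}, the function $u\mapsto V_u(x)$ is concave, with supergradient $P_u(x)$. Therefore $V_{w'}(x)-V_w(x)=\int_w^{w'}P_u(x)\,du$ is non-increasing in $x$. This means that $p_{w'}\ge p_w$, which gives the result.
\end{proof}

\begin{definition}
The \emph{priority index} of a household with capital $x$ is
\[
\iota(x)=\sup\{1/w:\ w\in(0,k],\ x\in\I_w\}\in[0,\infty],\qquad \sup\emptyset=0.
\]
\end{definition}

It is the highest required return, in poverty removed per unit spent, at which the household is still served. It depends on neither $\nu$ nor $B$. By Proposition \ref{nested}, for $w<k$,
\begin{equation}\label{levels}
\{\iota>1/w\}=\bigcup_{u<w}\I_u,\qquad \{\iota\ge1/w\}=\bigcap_{u>w}\I_u .
\end{equation}
Let $\pi_{w-}$ and $\pi_{w+}$ be the band strategies with these two bands, respectively, and with the contracts of $\pi_w$. The following lemma is proved in the Appendix.

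\begin{lemma}\label{limits}
Assume $r>k$ and $0<w<k$. Both $\pi_{w-}$ and $\pi_{w+}$ minimise $J_w$. For every $x$, the cost $B^{\pi_u}(x)$ tends to $B^{\pi_{w-}}(x)$ as $u\uparrow w$, and to $B^{\pi_{w+}}(x)$ as $u\downarrow w$.
\end{lemma}

Let $\bar B=\int V_k\,d\nu$. By Theorem \ref{band}, this is the least cost of eradicating poverty, and $\pi_k$ solves \eqref{problem} for $B\ge\bar B$. Our main result covers the smaller budgets.

\begin{theorem}\label{main}
Assume $r>\delta+\lambda(1-\mu)$ and $\theta\in(1,\infty]$, and let $Z$ have any law on $(0,1)$.
\begin{itemize}
\item[(a)] The superlevel sets of $\iota$ are intervals. The index is strictly increasing on $(0,x^*]$, and
\[
\iota(x^*)\ge\frac{\lambda\mu}{k\,(\lambda+\delta-r)^+}>\frac1k .
\]
In particular, $\iota(x^*)=\infty$ if $r\ge\lambda+\delta$.
\item[(b)] For every population $\nu$ and budget $B\in(0,\bar B)$, there is $w\in(0,k)$ such that a lottery at time zero between $\pi_{w-}$ and $\pi_{w+}$, possibly degenerate, solves \eqref{problem}. The least poverty gap is $P^*(B)=\bigl(\int V_w\,d\nu-B\bigr)/w$.
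\item[(c)] Every optimal programme for this budget spends all of it, and its transfers move capital only within $[\ell_w,y_w]$. No needs-based programme is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first claim follows from Proposition \ref{nested}. If $\lambda\mu w/k>(q-r)^+$, then $x^*\in\I_w$ by Lemma \ref{line}. This gives the bound on $\iota(x^*)$.

For $w<k$, Lemma \ref{below} gives $V_w(0+)-V_w(x^*)=x^*-(1-w/k)\ell_0(w)$. By \eqref{lipw}, $\ell_0(w)$ is therefore continuous on $(0,k)$ and tends to $x^*$ as $w\downarrow0$. For $w=k$, the function $F$ is constant on $(0,x^*]$ by \eqref{Fprime}, and positive by Lemma \ref{line}. Since $F(0+)=wx^*-\delta V_w(0+)$ is continuous in $w$, we have $\ell_0(w)=0$ for $w$ near $k$. Given $x<x'\le x^*$, there is thus an open interval of prices for which $x<\ell_0(w)<x'$. For these prices $x'\in\I_w$ and $x\notin\I_w$. Hence $\iota(x)<\iota(x')$.

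(b) Write $B_u=B^{\pi_u}$. Comparing the optimality inequalities at two prices shows that $B_u$ is non-decreasing. It tends to $0$ as $u\downarrow0$, by \eqref{lipw}. It equals $\bar B$ for $u$ near $k$, since then $\ell_0(u)=0$ and $P^{\pi_u}=0$. Put $w=\inf\{u:B_u>B\}\in(0,k)$. By Lemma \ref{limits} and bounded convergence, $B^{\pi_{w-}}\le B\le B^{\pi_{w+}}$. So some lottery between these strategies costs exactly $B$. Every programme satisfies
\begin{equation}\label{lagr}
B^\pi+wP^\pi\ge\int V_w\,d\nu,
\end{equation}
and the lottery gives equality. This proves (b).

(c) An optimal programme has $B^\pi\le B$ and $P^\pi=P^*(B)$. By \eqref{lagr}, it has $B^\pi=B$, and $A=0$ in Lemma \ref{verif}. Since $p$ is locally bounded away from $1$ outside $\{p=1\}$, that lemma confines the transfers to $\{p=1\}$. As $B>0$, this interval is non-degenerate, with end points $\ell_w$ and $y_w$. If the programme were needs-based, it would with positive probability raise a household to a level in $(\ell_0,x^*]$, and keep it in that set until the next loss. There $F>0$, which contradicts $A=0$.
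\end{proof}

Without insurance, the growth condition is necessary as well as sufficient for the failure of needs-based targeting.

\begin{proposition}\label{slow}
Assume $r\le k$ and $\theta=\infty$. Let $P^0$ be the poverty gap without transfers. Every programme satisfies $P^\pi\ge P^0-B^\pi/k$, with equality for every needs-based programme.
\end{proposition}

\begin{proof}
Take $w=k$, so that $p=1$ on $(0,x^*)$. Above $x^*$, Lemma \ref{hjb} gives $p\beta=\min(\beta,F)$. Where $F>\beta$, we have $p=1$ and $(F-\beta)'\ge k-r\ge0$. If this set were non-empty, it would contain a half-line, which is impossible because $V\ge0$. Hence $F=p\beta$ above $x^*$, and $F=0$ on $(0,x^*]$ by continuity and Lemma \ref{below}. So $A=0$ for every needs-based programme, including the one without transfers. Lemma \ref{verif} gives $B^\pi+kP^\pi\ge\int V_k\,d\nu=kP^0$, with equality for these programmes.
\end{proof}

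\begin{example}
Take the uninsured example of \citet[Section 5]{ACFM} with $Z\sim Beta(1.25,1)$, $r=1.08$, $\lambda=1$ and $\delta=0.1$. A unit of capital given below the line does not grow, and its discounted expected value decays at rate $k$. A needs-based programme therefore removes $1/k\approx1.84$ units of discounted poverty gap per unit spent. Theorem \ref{main} gives $\iota(x^*)>51$, more than $27$ times as much.
\end{example}

\section{General Poverty Measures: Absence of a Single Band}\label{S7}

Call $f$ a \textit{poverty measure} if it is bounded, non-increasing, positive on $(0,x^*)$ and zero on $[x^*,\infty)$. This includes the head count and all the indices of \citet{FGT}. In this section there is no insurance, and $f(X_t)$ replaces $(x^*-X_t)^+$ in $J_w$.

\begin{theorem}\label{only}
For a poverty measure $f$, the following are equivalent.
\begin{itemize}
\item[(i)] For all $r,\lambda,\delta,w>0$ and all laws of $Z$ with $r>k$, some band strategy minimises $J_w$ from every initial capital.
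\item[(ii)] The function $f$ is a constant multiple of $(x^*-x)^+$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{band} shows that (ii) implies (i). Assume (i). We scale capital so that $x^*=1$, and we use only models with $\delta=1$ and a constant $Z=z$. Let $V=\inf_\pi J_w^\pi$, which is non-increasing and $1$-Lipschitz and vanishes at infinity. Define $p$ and $F$ as before, with $h=wf$. Let $\ell\le y$ be the end points of an optimal band. For $x\ge1$ at or above its top, or for all $x\ge1$ if it is empty,
\begin{equation}\label{wait}
V(x)=\lambda\int_0^\infty e^{-qt}V(zx_t)\,dt,\qquad x_t=1+(x-1)e^{rt}.
\end{equation}
We must show that $\phi(x)=f(x)/(1-x)$ is constant on $(0,1)$. Below, $c_0$ and $K$ denote positive constants that may change from line to line.

\textit{Step 1: $\phi$ is non-decreasing.} Suppose that $\phi(u)<\phi(x)$ for some $x<u<1$. Take $w=1/\phi(x)$, any $z$, and $r>q$. If the band is empty or $y\le1$, then \eqref{wait} and $V(z)>0=V(\infty)$ give $V(1)-V(1+\eta)\ge c_0\eta^{q/r}$ for small $\eta$. This contradicts the Lipschitz bound, so $y>1$. A household at $x$ is therefore either raised above $1$ at once or never helped. In both cases $V(x)\ge1-x=wf(x)$. But the threshold strategy at $u$ costs at most $u-x+wf(u)+\lambda$, which is less than $1-x$ for small $\lambda$.

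\textit{Step 2: choice of a model when $\phi$ is not constant.} By Step 1, $0\le f(x)-f(x')\le\phi(x)(x'-x)$ for $x<x'<1$. So $\phi$ is locally Lipschitz, and we can choose $z$ with $\phi'(z)>0$. Then $\phi(x)-\phi(z)\ge c_0(x-z)$ on $[z,1)$. Never helping a household at $x\le1$ costs $wG(x)$, where
\[
G(x)=\frac1q\sum_{n\ge0}\Bigl(\frac\lambda q\Bigr)^nf(z^nx).
\]
Put $\Phi(x)=(G(x)-G(1))/(1-x)$. The function $G-f/q$ has Lipschitz constant $O(\lambda)$ on $(0,1]$. We may thus fix $\lambda$ so small that
\[
\Phi(x)-\Phi(z)\ge c_0(x-z)\ \text{ on }[z,1),\qquad \phi(1-)>q\Phi(z).
\]
For small $\eps>0$, set
\[
r=k+\eps,\qquad \kappa=\frac{q-r}{r},\qquad \eta=\eps^{1/\kappa+1/2},\qquad w=\frac{1-\eta}{\Phi(z)} .
\]
Note that $q-r=\lambda z-\eps$, so $\kappa$ has a positive limit as $\eps\downarrow0$. The constants below do not depend on $\eps$.

Let $g(x)=wG(x)-wG(1)-(1-x)=(1-x)(w\Phi(x)-1)$. Then $g>0$ on $(z+K\eta,1)$, and $g(x)-g(z)\ge c_0(x-z)$ on $[z,z+K\eta]$. If a household at $x<1$ is never helped, then $wG(x)=V(x)\le1-x+wG(1)$, so $g(x)\le0$. Hence the band is non-empty and $\ell\le z+K\eta$. Also $y\ge1$, since otherwise $q(V(x)-V(1))\ge wf(x)>q(1-x)$ for $x$ just below $1$.

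\textit{Step 3: no value of $y$ is possible.} Differentiating \eqref{wait} gives, for $x>y$,
\begin{equation}\label{psi}
p(x)=\frac{\lambda z}{\lambda z-\eps}\bigl(1-(x-1)^\kappa\Psi(x)\bigr),\qquad \Psi(x)=\kappa\int_x^\infty\frac{1-p(zu)}{(u-1)^{\kappa+1}}\,du .
\end{equation}
Suppose that $y=1$. Since $p=1$ on $(z+K\eta,1)$, the function $\Psi$ is bounded, uniformly in $\eps$, at $x=1+K\eta/z$. The inequality $p(x)\le1$ then gives $\eps\le K\eta^\kappa=K\eps^{1+\kappa/2}$, which is false for small $\eps$.

Suppose that $y>1$. Postponing a transfer cannot lower the cost, so $F\ge\beta$ on $[1,y)$. Above $y$ we have $F=p\beta\le\beta$. Hence $F(y)=\beta(y)$ and $p(y+)=1$. Both $y$ and $\int p$ are bounded uniformly in $\eps$, so $\Psi(y)\ge c_0$. By \eqref{psi}, $y-1\le K\eps^{1/\kappa}$, and therefore $\eps(y-1)=o(\eta)$.

If $zy\ge\ell$, then $V$ has slope $-1$ on $[zy,y]$. Using $V(1)\le wG(1)=\lambda(1-z)(1-\eta)$, we obtain
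\[
0=F(y)-\beta(y)=\lambda(1-z)-V(1)-\eps(y-1)\ge\lambda(1-z)\eta-o(\eta)>0 .
\]
If $zy<\ell$, then $V=wG$ on $[z,zy]$, and
\[
0\ge F(y)-\beta(y)-F(1)=\lambda\bigl(g(zy)-g(z)\bigr)-\eps(y-1)\ge(c_0-\eps)(y-1)>0 .
\]
Both cases are impossible, so $\phi$ is constant.
\end{proof}

\section{Conclusion}\label{S8}

When $r>\delta+\lambda(1-\mu)$ and $\theta>1$, a limited budget is best spent on a single band of capital levels. The band widens as the budget grows, and among the poor it reaches the poorest last. Microinsurance serves a different group, since it begins strictly above the band. No assumption on the loss distribution is needed, but the conclusion is specific to the poverty gap.

The results describe what minimises the discounted poverty gap. A government that gives additional weight to the destitute has a different objective, and Theorem \ref{only} shows that a single band may then be insufficient. We have also assumed that capital is observed, that households do not change their behaviour in response to the programme, and that the budget binds in expected present value. Finally, we have not treated $\theta\le1$, where insurance is fair or favourable in terms of capital. In the numerical examples of \citet{ACFM}, our condition on $\theta$ covers the uninsured models and the loadings $\gamma\ge2.5$, but not $\gamma=0.5$ or $\gamma=1.5$. That case, and budgets that bind in every period, remain open.

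\appendix
\section{Mathematical Proofs}

\subsection{Proof of Lemma \ref{hjb}}

(a) Keep the contract $W$ and make no transfers. The path is non-decreasing, so $qV(x)=q\T V(x)\le h(x)+\lambda\E[V(xW)]$.

(b) Write $p=p(x)$, and let $\Gamma$ be the infimum in the statement. Use an affordable $W$ for a short time $t$ and then continue almost optimally. This gives $V(x)\le V(x)+t(F_W(x)-p\beta_W(x))+o(t)$, so $\Gamma\ge0$.

Suppose that $p<1$ and $\Gamma>0$. Take $\eta>0$ small, with $x+\eta<x^*$ if $x<x^*$. Given a deterministic control, let $\tau=\min(\eta,\inf\{t:x_t\ge x+\eta\})$. Its cost is at least the cost on $[0,\tau]$ plus $e^{-q\tau}V(x_\tau)$. Since $V$ is $1$-Lipschitz, this bound does not increase if the last transfer is shortened so that $x_\tau\le x+\eta$. Then $s_\tau\le\eta$ and
\[
x_\tau-x=s_\tau+\int_0^\tau\beta_{W_t}(x)\,dt+O(\eta^2).
\]
Expanding $V$ at $x$, we find that the bound equals
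\[
V(x)+(1-p)s_\tau+\int_0^\tau\bigl(F_{W_t}(x)-p\beta_{W_t}(x)\bigr)dt+o(\eta),
\]
uniformly over controls. Each $W_t$ is affordable at $x+\eta$. If $x<x^*$ or $\theta=\infty$, it equals $Z$. Otherwise $Z+(1-K\eta)(W_t-Z)$ is affordable at $x$, for a constant $K$ that does not depend on the control. The integrand is thus at least $\Gamma-O(\eta)$. Moreover, either $\tau=\eta$ or $s_\tau+\beta(x+\eta)\tau\ge\eta$. So every control costs at least $V(x)+c_0\eta$ for some $c_0>0$, which contradicts $V=\T V$. \qed

\subsection{Proof of Lemma \ref{verif}}

Between losses, $X$ is non-decreasing and $dX=\beta_{W_t}(X)dt+dS$. Suppose that it stays in an open interval on which $p\le1-\eps$, where $\eps\ge0$. Then $Y=V(X)+(1-\eps)X$ is non-decreasing, so $dY\ge\dot Y\,dt$. The derivative of a monotone function vanishes a.e. on the preimage of a null set. Hence, at almost every $t$ with $\beta_{W_t}(X_t)>0$, the function $V$ is differentiable at $X_t$, and
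\[
\dot Y_t\ge(1-\eps-p(X_t))\beta_{W_t}(X_t)\ge(1-\eps)\beta_{W_t}(X_t)-F_{W_t}(X_t)
\]
by Lemma \ref{hjb}(b). When $\beta_{W_t}(X_t)=0$, the outer inequality follows from Lemma \ref{hjb}(a). This proves $dA\ge\eps\,dS$, and $\eps=0$ gives $dA\ge0$. The statements on lump sums and on $\{X\le x^*\}$ follow directly from the definition of $A$.

The jumps of $V(X)$ caused by losses have compensator $\lambda(\E[V(xW_t)]-V(x))|_{x=X_{t-}}dt$, where the expectation is over $(Z,U)$. Since $V$ is bounded, the product rule shows that
\[
e^{-\delta t}V(X_t)-V(x)+\int_{[0,t]}e^{-\delta s}\bigl(dS_s+h(X_s)ds-dA_s\bigr)
\]
is a martingale with mean zero. Take expectations and let $t\to\infty$. \qed

\subsection{Proof of Lemma \ref{dual}}

Fix $x>x^*$. The set of pairs $(\beta_W(x),F_W(x))$ is bounded, and it is convex because contracts can be mixed using $U$. The contract $W=Z$ has $\beta_W(x)>0$. The Lagrange multiplier theorem under Slater's condition gives, for every $s_0\ge0$,
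\begin{equation}\label{slater}
\inf_{W:\,\beta_W(x)\ge0}\bigl(F_W(x)-s_0\beta_W(x)\bigr)=\max_{s\ge s_0}H(x,s).
\end{equation}
With $s_0=0$, Lemma \ref{hjb}(a) shows that $H(x,s)\ge0$ for some $s$. Since $H\le F-s\beta$, the maximum $\xi$ exists, is a zero of $H(x,\cdot)$, and is at most $\xi_0$. It is upper semicontinuous because $H$ is continuous.

(a) Lemma \ref{hjb}(b) and \eqref{slater} give $p\le\xi$ a.e. If $\theta<\infty$, full cover gives $H(x,s)\le-\delta V(x)+s\theta\lambda x$, so $\xi(x)\ge\delta V(x)/(\theta\lambda x)$. If $\theta=\infty$, then $\xi=\xi_0$ is continuous. Along the uncontrolled path, $\E[V(x_tZ)]$ decreases to $0$. So $V(x)>0$ implies $qV(x)<\lambda\E[V(xZ)]$, that is, $\xi_0(x)>0$.

(b) Openness is clear. At a regular point, concavity shows that $H(x,\cdot)$ is positive just below $\xi(x)$. So $\xi$ is positive and also lower semicontinuous. If $p(x)<\xi(x)$, the right side of \eqref{slater} with $s_0=p(x)$ is positive, and Lemma \ref{hjb}(b) forces $p(x)=1$. Thus $p=\min(1,\xi)$ a.e., and hence everywhere on the regular set. If $W$ attains $H(x,\xi(x))$, then $F_W=\xi\beta_W$, so $H(x,s)\le(\xi-s)\beta_W$ for all $s$. Taking a maximising $s$ gives the bound.

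(c) For $s$ near $\xi_0(x)$, the minimum in \eqref{H} is attained at $m=xZ$. Hence $H(x,s)=\beta(x)(\xi_0(x)-s)$ for these $s$, and concavity gives the claim.

(d) If $\theta=\infty$, this is \eqref{Fprime}. Otherwise let $m$ attain the minimum in \eqref{H} for $(x,z)$, and use $\max(m,x'z)$ for $(x',z)$. With $n=\min(m,x'z)$, the expression being minimised changes by
\[
-\theta s(n-xz)-\int_n^{x'z}p\le-\int_{xz}^{x'z}\min(p,\theta s).
\]
Take expectations and add the change in $-s\beta-qV$. \qed

\subsection{Proof of Lemma \ref{limits}}

Let $u_n\to w$ strictly monotonically, and give the index $n$ to objects at price $u_n$. Let $\pi$ be the corresponding strategy $\pi_{w\pm}$. By \eqref{levels}, its band $\I$ is the monotone limit of the bands $\I_{u_n}$. When $\I\neq\emptyset$, denote its end points by $\ell\le y$.

By \eqref{lipw}, $V_n$, $F_n$ and $H_n$ converge uniformly to $V$, $F$ and $H$. At a regular point, $H(x,\cdot)$ changes sign strictly at $\xi(x)$. So $\xi_n\to\xi$ and $p_n\to p$ locally uniformly on $(x^*,\bar x)$. Conditions \eqref{crit} pass to the limit, and $\pi$ minimises $J_w$. Since $B^{\pi_u}=V_u-uP^{\pi_u}$, it remains to show that $P^{\pi_{u_n}}(x)\to P^\pi(x)$. This is clear for $x\ge\bar x$, so let $x<\bar x$. The sequence is monotone, and we may pass to subsequences.

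\textit{Contracts and growth.} Let $\theta<\infty$ and $v\in(x^*,\bar x)$. By the proof of Proposition \ref{contract}, the minimiser defining $M(v,z)$ is unique for $v<\hat x$. For $v>\hat x$ it is unique unless $vz=e(v)$, or $p$ equals $\theta p(v)$ on an interval. On $(\hat x,\bar x)$, the function $p(v)$ is strictly decreasing, and so is $e(v)/v$ where it is positive. Hence, outside a countable set $E$ of values of $v$, the minimiser is almost surely unique. For $v\notin E$ we get $M_n(v_n,Z)\to M(v,Z)$ almost surely whenever $v_n\to v$. This is trivial if $\theta=\infty$.

The growth rates $d_n$ therefore converge to $d$ outside $E$. They are at most $\beta$ and, by Lemma \ref{dual}(b), locally bounded away from zero on $(x^*,\bar x)$, uniformly in large $n$. So the travel times converge locally uniformly.

\textit{Paths.} Drive all the processes $X^n$ and $X$ with the same losses. We show by induction on the losses that $X^n_t\to X_t$ almost surely, except at the transfer times of $X$, for as long as $X<\bar x$. Suppose that the levels at time zero or just after a loss, before any transfer, converge to the level $v$ of $X$. The convergence of the end points and of the travel times, together with $d_n\le\beta$, gives convergence until the next loss, unless $v=\ell\le x^*$ and $\ell<y$.

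In that exceptional case there are two possibilities. If $X$ has never exceeded $x^*$, then it has received no transfer, and $X^n=X$ so far for large $n$. Since $\I_{u_n}\to\I$ as sets, the level $v$ is eventually treated in the same way by both strategies. Otherwise, $v$ is the product of some of the $Z_i$ and of a pre-loss level in $(x^*,\bar x)$, because an indemnified household ends above $x^*$. Such a pre-loss level has no atoms, since the path is strictly increasing and the waiting time is exponential. So this possibility has probability zero.

At the next loss, a pre-loss level in $(x^*,\bar x)$ almost surely avoids $E$, and the post-loss levels converge. If the pre-loss level is at most $x^*$, affordability forces the expected indemnities to tend to zero, and the post-loss levels converge along a subsequence. A diagonal argument completes the induction.

Finally, fix $x'<\bar x$ above $x$ and above the band. By dominated convergence, the expected discounted poverty gap accumulated by $X^n$ before $X$ first reaches $x'$ converges to that of $X$. Since $P^{\pi_u}\le V_u/u$ and $P^\pi\le V/w$, the remainders are at most $V(x')/w+o(1)$. Let $x'\uparrow\bar x$. \qed

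\end{document}
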